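# Optimal approximation and size transferability for graphops, with and without regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many vertices does a finite graph need in order to stand in for a sparse graph limit? Le and Jegelka (2023) bounded the distance between a graphop and its $n$-vertex discretization by $O(n^{-1/2})$, under a regularity assumption that ties the operator to the discretization grid. We determine the optimal rates in their metric. Under their assumptions the rate is $n^{-2/3}$, and for bounded degrees it is $n^{-1}$. We then remove the regularity assumption. Every graphop with degree function in $L^p$ is approximated by an undirected weighted graph on $n$ vertices at rate $4^{-\sqrt{\theta\log_2 n}}$, where $\theta=p/(p+1)$, with upper and lower bounds that match up to logarithmic factors. For bounded degrees, one directed graph attains this rate simultaneously for all graph neural networks of a given architecture.

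## 1 Introduction

The parameters of a graph neural network (GNN) do not depend on the size of its input graph, so a model trained at one size can be run at another. Guarantees for such a transfer usually go through a limit object. An *approximation* theorem compares each finite graph with the limit, and *transferability* follows from the triangle inequality.

For sparse graphs, Le and Jegelka (2023) developed this approach using the *graphops* of Backhausz and Szegedy (2022). They discretize an operator $A$ on $L^2([0,1])$ by averaging over $n$ cells. They compare the result $A_n$ with $A$ in a metric $d_M$ built from $C_v$-Lipschitz test signals. Their approximation theorem (their Theorem 2) states that if $A$ is $C_A$-Lipschitz and preserves either step functions or Lipschitz functions, then

$$d_M(A,A_n)\le 2\sqrt{C_AC_v/n}+(C_v+1)/n. \tag{1}$$

This leaves two questions: what is the true rate, and what can be said without the preservation hypothesis, which they single out as their most restrictive one? The table gives our answers. Logarithms are base 2, rates are worst-case over each class, and $\tilde\Theta$ hides factors of $\log n$.

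| Operator | Regularity | Le and Jegelka | This paper |
|---|---|---|---|
| Lipschitz on $L^2$ | assumed | $O(n^{-1/2})$ | $\Theta(n^{-2/3})$ |
| graphop with bounded degrees | assumed | $O(n^{-1/2})$ | $\Theta(n^{-1})$ |
| graphop with bounded degrees | none | no bound | $\tilde\Theta(4^{-\sqrt{\log n}})$ |
| Lipschitz on $L^2$ | none | no bound | $\tilde\Theta(4^{-\sqrt{(2/3)\log n}})$ |
| arbitrary graphop | none | no bound | $\tilde\Theta(4^{-\sqrt{(1/2)\log n}})$ |

**Contributions.**

1. We improve (1) to the optimal rate, for the same discretization and under weaker hypotheses (Theorem 1). No other discretization has a better exponent (Theorem 2).
2. We prove an approximation theorem that needs no regularity and covers every graphop on $[0,1]$. It uses a new discretization, whose rate is optimal among all discretizations up to logarithmic factors (Theorem 3).
3. We prove corresponding bounds for GNNs of any fixed depth, uniformly in their weights (Theorems 4 and 5).

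### 1.1 Related work

Our starting point is Le and Jegelka (2023). We keep their metric, their networks, and their idea of pairing discrete and continuous signals by interpolation. We know of no earlier improvement of (1) and no earlier lower bound in this metric.

Transferability for dense graphs was studied through graphons by Ruiz et al. (2020) and Maskey et al. (2023), and Levin et al. (2025) give a general framework based on continuity in a limit space. For sparse graphs, Amran et al. (2026) prove compactness of bounded-degree graphops with signals, and continuity of message passing in the action metric. Sclosa and Tanzi (2026) construct action limits of nonlinear operators. Those two papers use unrestricted test signals and concern continuity and the existence of limits. Our question is the best error at a given number of vertices.

Several of our tools are classical. The partition and volume arguments for empirical measures follow Dudley (1969). The edge weights in Theorem 3 are a block version of those of Chung and Lu (2002). Theorem 5 uses Maurey's empirical method (Pisier, 1981), in a form close to neighbor sampling (Hamilton et al., 2017; Sato et al., 2019).

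## 2 Background

**Notation.** Let $\lambda$ be Lebesgue measure on $[0,1]$ and $L^p=L^p(\lambda)$. The *$n$-cells* are the intervals $((i-1)/n,i/n]$ for $i\in[n]$. We identify $\mathbb R^n$ with the space $\mathcal F_n$ of functions constant on each $n$-cell, and write $P_n$ for averaging over these cells.

Fix $C_v>0$. Let $\mathcal R$ be the set of $C_v$-Lipschitz functions $[0,1]\to[-1,1]$, and let
$$\mathcal R_n=\{v\in[-1,1]^n:\ |v(i)-v(j)|\le C_v|i-j|/n\text{ for all }i,j\}.$$
For $p\in[1,\infty]$ put
$$\theta=\frac p{p+1}\quad(\theta=1\text{ if }p=\infty),\qquad r_n=4^{-\sqrt{\theta\log n}}.$$
Unless stated otherwise, the positive constants $c,C$ and the meaning of "large $n$" depend only on $p$, $C_v$ and the operator bound $C_A>0$. For networks they may also depend on the architecture and activation.

### 2.1 Graph limits as operators

A *$P$-operator* is a bounded linear map $A:L^\infty\to L^1$. Following Le and Jegelka, we also allow nonlinear maps. A *graphop* is a linear $P$-operator that is self-adjoint and preserves nonnegativity. Its *degree function* is $A1$, and $|Af|\le\|f\|_\infty A1$. It has *bounded degrees* if $A1\in L^\infty$. Bounded graphons, graphings and degree-normalized hypercubes have bounded degrees in this sense.

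### 2.2 Comparing operators across sizes

Write $\mathcal D(\cdot)$ for the joint law of functions under $\lambda$. The *$k$-profile* of $A$ is
$$\mathcal S_k(A)=\{\mathcal D(f_1,\dots,f_k,Af_1,\dots,Af_k):f_1,\dots,f_k\in\mathcal R\}.$$
For a map $B:\mathcal F_n\to\mathcal F_n$, replace $\mathcal R$ by $\mathcal R_n$.

The Lévy–Prokhorov distance $d_{LP}(\mu,\nu)$ is the infimum of those $\epsilon>0$ for which $\mu(U)\le\nu(U^\epsilon)+\epsilon$ and $\nu(U)\le\mu(U^\epsilon)+\epsilon$ for all Borel $U$. Here $U^\epsilon$ is the Euclidean $\epsilon$-neighborhood of $U$. With $d_H$ the associated Hausdorff distance, the metric in (1) is
$$d_M(A,B)=\sum_{k\ge1}2^{-k}d_H(\mathcal S_k(A),\mathcal S_k(B)).$$

## 3 Graphop neural networks

Fix a depth $L$, a filter length $K\ge2$, and layer widths at most $w$, with one input and one output feature. Let $\rho:\mathbb R\to\mathbb R$ be $1$-Lipschitz. For weights $h$ with all entries in $[-1,1]$, define $\Phi(h,A,f)=X_L$, where $X_0=f$ and
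$$[X_l]_a=\rho\Big(\sum_b\sum_{j=0}^{K-1}h^l_{a,b,j}\,A^j[X_{l-1}]_b\Big). \tag{2}$$
The *signals* of the network are its output and the functions $A^j[X_l]_b$ with $0\le l<L$ and $0\le j<K$.

Substituting an $n\times n$ matrix for $A$ gives an ordinary GNN. The discretization of Le and Jegelka is $A_nv=P_nAv$ for $v\in\mathcal F_n$. We compare networks uniformly in their weights:
$$d_\Phi(A,B)=\sup_h d_M\big(\Phi(h,A,\cdot),\Phi(h,B,\cdot)\big).$$

## 4 Main results: approximation and transferability

### 4.1 Results for $P$-operators

Our two assumptions are stated in Section 4.3. Assumption 1 says that $A$ is $C_A$-Lipschitz from $L^\infty$ to $L^p$. Assumption 2 is a regularity condition with a constant $C_c$. The hypotheses of (1) imply both, with $p=2$ and $C_c\le C_v/2$.

**Theorem 1 (Approximation with regularity).** *If $A$ satisfies Assumption 1, and Assumption 2 at resolution $n$, then*
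$$d_M(A,A_n)\le 2\Big(\frac{C_AC_v}{2n}\Big)^{\theta}+\frac{C_v+2C_c}{n}.$$
*Under Assumption 1 alone, $d_M(A,A_n)\to0$.*

**Theorem 2 (Optimality).** *For all large $n$:*

* *(a) Some graphop $A$ satisfies Assumption 1, maps $\mathcal F_n$ into itself, and has $d_M(A,A_n)\ge cn^{-\theta}$.*
* *(b) Some graphop $A$ satisfies Assumption 1, maps $\mathcal F_n$ into itself, and has $d_M(A,B)\ge n^{-\theta-o(1)}$ for every map $B:\mathcal F_n\to\mathcal F_n$.*
* *(c) Some self-adjoint linear $A$ with $\|A\|_{2\to2}\le C_A$ maps $\mathcal R$ to $C_v$-Lipschitz functions and has $d_M(A,A_n)\ge cn^{-2/3}$.*

*For $p\ge2$, the graphops in (a) and (b) also satisfy $\|A\|_{p\to p}\le C_A$.*

Thus $n^{-2/3}$ is the exact worst-case rate under each of the two alternative hypotheses of (1).

Without regularity, $A_n$ has no uniform rate, even for graphons. Take $\sigma:[0,1]\to\{\pm1\}$ with $P_n\sigma=0$, and let $A$ have kernel $(2+\sigma(x)+\sigma(y))/4$. Every output of $A_n$ is constant, whereas $A1$ is uniform on $\{1/4,3/4\}$. Hence $d_M(A,A_n)\ge1/8$. A uniform bound therefore requires a different discretization.

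**Theorem 3 (Approximation without regularity).** *Let $n$ be large.*

*(a) If $A$ satisfies Assumption 1 and $A0=0$, there is a map $B_n:\mathcal F_n\to\mathcal F_n$ with*
$$d_M(A,B_n)\le C\,r_n\log n.$$
*If $A$ is linear, $B_n$ can be taken to be a matrix with $\|B_n\|_{\infty\to p}\le8^{1/p}C_A$. If $A$ is a graphop, this matrix can also be taken symmetric and nonnegative.*

*(b) Some graphop $A$ satisfying Assumption 1 has*
$$d_M(A,B)\ge c\,r_n/\log n\qquad\text{for every map }B:\mathcal F_n\to\mathcal F_n.$$

Equivalently, accuracy $\epsilon$ takes $2^{(1+o(1))\log^2(1/\epsilon)/(4\theta)}$ vertices in the worst case. The triangle inequality gives the following.

**Corollary 1 (Transferability).** *If the hypotheses of Theorem 1 hold at resolutions $n\le n'$, then $d_M(A_n,A_{n'})\le C(1+C_c)n^{-\theta}$. In Theorem 3(a), $d_M(B_n,B_{n'})\le C(r_n\log n+r_{n'}\log n')$.*

**Proof sketch.** Theorem 1 comes from using the full $L^p$ error when passing to $d_{LP}$, where the proof of (1) uses the $L^1$ error (Appendix B).

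For Theorem 3, we sample one point from each cell. This reproduces all joint laws of $k$ inputs and outputs with error about $n^{-\theta/k}$. Lipschitz inputs are nearly constant on each of $n^{o(1)}$ blocks, so it suffices to give each sampled vertex the right total weight toward each block. We do this with symmetric weights (Appendix D). The largest value of $2^{-k}n^{-\theta/k}$ is about $r_n$.

The lower bounds use a graphop whose outputs fill a $k$-dimensional cube on a small set of vertices (Appendix C).

### 4.2 Results for graphop neural networks

Put $\Lambda=w\sum_{j<K}C_A^j$. Call a set of functions *Lipschitz-bounded* if its members have uniformly bounded suprema and Lipschitz constants.

**Theorem 4 (Networks under cell averaging).** *Let $A:L^p\to L^p$ be $C_A$-Lipschitz.*

* *(a) If $A\mathcal F_n\subset\mathcal F_n$, then $d_\Phi(A,A_n)\le2(\Lambda^LC_v/(2n))^\theta+C_v/n$.*
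* *(b) If $A$ maps Lipschitz-bounded sets to Lipschitz-bounded sets, then $d_\Phi(A,A_n)=O(n^{-\theta})$. The constant also depends on the bounds in this hypothesis.*
* *(c) If $p<\infty$, then $d_\Phi(A,A_n)\to0$ with no further hypothesis.*

*For the ReLU activation and $p\ge2$, the rate in (a) is optimal.*

**Theorem 5 (Networks without regularity).** *Let $A$ be linear with $\|A\|_{\infty\to\infty}\le C_A$. For large $n$ there is an $n\times n$ matrix $B_n$ such that*
$$d_\Phi(A,B_n)\le C\,4^{-\sqrt{\log n}}\log n.$$
*It satisfies $\|B_n\|_{\infty\to\infty}\le C_A$ and has $n^{o(1)}$ nonzero entries per row. It is nonnegative if $A$ preserves nonnegativity.*

*For the ReLU activation, some graphop in this class has $d_\Phi(A,B)\ge c\,4^{-\sqrt{\log n}}/\log n$ for every $n\times n$ matrix $B$.*

Depth and width affect only the constants. Transferability again follows from the triangle inequality.

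**Proof sketch.** For Theorem 5, we replace the neighborhood of each sampled point by a finite tree that is accurate for all inputs and weights. We then duplicate the roots until they make up almost the whole graph. This costs a factor $2^{O(\sqrt{\log n})}$ in sample size, which changes $r_n$ by only a constant factor. Both theorems are proved in Appendix E.

### 4.3 Assumptions

**Assumption 1 (Lipschitz operator).** $A$ maps $L^\infty$ to $L^p$, and $\|Af-Ag\|_p\le C_A\|f-g\|_\infty$ for all $f,g\in L^\infty$.

Every linear $P$-operator satisfies this with $p=1$. For a graphop it says exactly that $\|A1\|_p\le C_A$. For example, the power-law kernel $(xy)^{-\alpha}$ with $0<\alpha<1$ qualifies for $p<1/\alpha$.

For a scalar- or vector-valued function $u$, define the Ky Fan functional
$$\kappa(u)=\inf\{\epsilon>0:\lambda(|u|>\epsilon)\le\epsilon\}.$$

**Assumption 2 (Outputs are nearly constant on cells).** At resolution $n$, the bound $\kappa(Af-P_nAf)\le C_c/n$ holds either **(A)** for all $f\in\mathcal R_n$, or **(B)** for all $f\in\mathcal R$.

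Preservation of step functions gives (A) with $C_c=0$. Preservation of $C_v$-Lipschitz functions gives (B) with $C_c=C_v/2$. The examples in Lemma 2 of Le and Jegelka (paths, grids, Lipschitz graphons and hypercubes) have bounded degrees, so Theorem 1 gives them the rate $1/n$ at their admissible resolutions.

Assumption 2 also allows jumps. Consider the graphing of $\mathbb Z^d$ generated by $d$ rotations of the circle. For $f\in\mathcal R$, the function $Af$ is $2dC_v$-Lipschitz between at most $2d$ jumps. So (B) holds at every resolution with $C_c=2d\max(1,C_v)$.

### 4.4 Deviations and justifications

As in (1), our test signals are Lipschitz. We do not claim approximation in the unrestricted action metric, where the refutation of the Aldous–Lyons conjecture (Bowen et al., 2024) obstructs approximation by bounded-degree graphs. Our lower bounds concern uniform rates, so their examples depend on $n$.

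The maps $B_n$ are adapted to $A$. For nonlinear $A$ we claim no Lipschitz bound on $B_n$. The graph in Theorem 5 is directed, and only its absolute row sums are bounded.

For linear $A$, the hypotheses of Theorem 4(a,b) follow from those of Le and Jegelka by scaling, using $\|Af\|_\infty\le\|Af\|_p+\operatorname{Lip}(Af)$ for (b). For nonlinear $A$ we require them at every amplitude, because hidden signals can leave $[-1,1]$.

Their appendix also has variants of (1) with exceptional sets. Assumption 2 covers these when the exceptional set meets a bounded number of cells.

## 5 Discussion and future directions

One exponent, $\theta=p/(p+1)$, governs both regimes: the rate is $n^{-\theta}$ with regularity and $4^{-\sqrt{\theta\log n}}$ without it. The second rate reflects the difficulty of representing a $k$-dimensional law by $n$ atoms, discounted by the weight $2^{-k}$ in $d_M$.

We have not determined the exact logarithmic factor. We also leave open the optimal rate for deep networks without regularity when the finite graph must be undirected, or when the degrees are unbounded.

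## References

- O. Amran, T. Gilat, R. Levie (2026). A graphop analysis of graph neural networks on sparse graphs: generalization and universal approximation. arXiv:2602.08785.
- Á. Backhausz, B. Szegedy (2022). Action convergence of operators and graphs. *Canad. J. Math.* 74.
- L. Bowen, M. Chapman, A. Lubotzky, T. Vidick (2024). The Aldous–Lyons conjecture I: subgroup tests. Part II, Undecidability, by Bowen, Chapman and Vidick. Preprints.
- F. Chung, L. Lu (2002). Connected components in random graphs with given expected degree sequences. *Ann. Comb.* 6.
- R. M. Dudley (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.
- W. Hamilton, R. Ying, J. Leskovec (2017). Inductive representation learning on large graphs. *NeurIPS*.
- A. N. Kolmogorov, V. M. Tikhomirov (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
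- T. Le, S. Jegelka (2023). Limits, approximation and size transferability for GNNs on sparse graphs via graphops. *NeurIPS*. Numbering follows arXiv:2306.04495.
- E. Levin, Y. Ma, M. Díaz, S. Villar (2025). On transferring transferability: towards a theory for size generalization. arXiv:2505.23599.
- S. Maskey, R. Levie, G. Kutyniok (2023). Transferability of graph neural networks: an extended graphon approach. *Appl. Comput. Harmon. Anal.* 63.
- C. McDiarmid (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- L. Ruiz, L. Chamon, A. Ribeiro (2020). Graphon neural networks and the transferability of graph neural networks. *NeurIPS*.
- R. Sato, M. Yamada, H. Kashima (2019). Constant time graph neural networks. arXiv:1901.07868.
- D. Sclosa, M. Tanzi (2026). Action convergence of nonlinear operators and coupled dynamics on graph limits. arXiv:2611.40918.

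## Appendix A. Additional notation and tools

We use two published facts.

* **Nets** (Kolmogorov and Tikhomirov, 1959). For $0<\epsilon\le1$, the set $\mathcal R$ contains an $\epsilon$-net in the supremum norm of size at most $2^{C/\epsilon}$.
* **Bounded differences** (McDiarmid, 1989). Let $Z$ be a function of $s$ independent variables that changes by at most $d/s$ when one variable changes. Then $\Pr(Z>\mathbb EZ+t)\le e^{-2st^2/d^2}$. For averages this is Hoeffding's inequality.

The union bound, the definition of $d_{LP}$, and Markov's inequality give, respectively,
$$\kappa(u+u')\le\kappa(u)+\kappa(u'),\qquad d_{LP}(\mathcal D(u),\mathcal D(u'))\le\kappa(u-u'),\qquad\kappa(u)\le\|u\|_p^\theta. \tag{3}$$
In particular, $\kappa(u)\le\|u\|_1^{1/2}$, and $\kappa$ of a vector is at most the sum over its coordinates.

Call $f\in\mathcal R$ and $v\in\mathcal R_n$ *matched* if $\|f-v\|_\infty\le C_v/(2n)$.

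**Lemma 1.** *Every element of $\mathcal R$ or $\mathcal R_n$ belongs to a matched pair. If $\kappa(Af-Bv)\le\epsilon$ for all matched pairs, then $d_M(A,B)\le2\epsilon+C_v/n$.*

*Proof.* Given $f$, take its values at the cell midpoints. Given $v$, interpolate linearly between midpoints and extend constantly at both ends. Applying (3) to $k$ matched pairs bounds both sides of the $k$-th Hausdorff distance by $k(\epsilon+C_v/(2n))$. Finally, $\sum_kk2^{-k}=2$. ∎

## Appendix B. Proof of Theorem 1

Let $f,v$ be matched. Then
$$Af-A_nv=(Af-Av)+(Av-P_nAv)=P_n(Af-Av)+(Af-P_nAf).$$
In each decomposition the first term has $L^p$ norm at most $C_AC_v/(2n)$, because $P_n$ is a contraction. Use the first decomposition under (A) and the second under (B). By (3),
$$\kappa(Af-A_nv)\le(C_AC_v/(2n))^\theta+C_c/n,$$
and Lemma 1 gives the bound.

Under Assumption 1 alone, $A\mathcal R$ is compact in $L^1$ by the Arzelà–Ascoli theorem. The contractions $P_n$ converge strongly to the identity on $L^1$, hence uniformly on $A\mathcal R$. The second decomposition and Lemma 1 now give $d_M(A,A_n)\to0$. ∎

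## Appendix C. Proofs of the lower bounds

**Lemma 2.** *Let $k,N\in\mathbb N$ and $0<\delta\le1/2$. Put*
$$R=\frac{C_A\min(1,C_v)}{64\pi}\cdot\frac{\delta^{-1/p}}{k^2N}.$$
*There is a graphop $A$ satisfying Assumption 1, with $\|A\|_{p\to p}\le C_A$ if $p\ge2$, that has the following properties.*

*(i) If $\delta N$ is an integer and $v\in\mathcal F_N$, then $Av\in\mathcal F_N$ and $Av$ takes at most two values.*

*(ii) Let $B$ be a map on $\mathcal F_n$ such that every tuple $(Bv_1,\dots,Bv_k)$ takes at most $s$ values in $\mathbb R^k$. Then*
$$d_M(A,B)\ge2^{-k}\min\{\delta/2,\ R(2s)^{-1/k}\}. \tag{4}$$
*The same bound holds with $A$ replaced by $f\mapsto\max(Af,0)$.*

*Proof.* Let $E=(0,\delta]$. Choose a measurable $\xi:[0,1]\to[-1,1]^k$ that vanishes outside $E$ and is uniformly distributed on the cube, conditionally on each nonnull intersection of $E$ with an $N$-cell. For $j\in[k]$ put
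$$\phi_j(y)=\sin(4\pi jNy)\,\mathbf 1_{y>1/2}.$$
These functions are orthogonal and $4\pi kN$-Lipschitz, with $\|\phi_j\|_2^2=1/4$. Also $P_N\phi_j=P_N\xi_j=0$.

Set $\gamma=C_A\delta^{-1/p}/4$ and
$$U(x,y)=\gamma\Big(\mathbf 1_E(x)+\frac1k\sum_j\xi_j(x)\phi_j(y)\Big).$$
Let $A$ have kernel $U(x,y)+U(y,x)$. Since $0\le U(x,y)\le2\gamma\mathbf 1_E(x)$, the operator $A$ is a graphop and
$$|Af|\le2\gamma\Big(\mathbf 1_E\|f\|_1+\int_E|f|\Big).$$
Hence $\|A\|_{\infty\to p}\le\frac{C_A}2(1+\delta^{1-1/p})$ and $\|A\|_{p\to p}\le\frac{C_A}2(1+\delta^{1-2/p})$, which proves the norm bounds. For $v\in\mathcal F_N$ we have $Av=\gamma(\mathbf 1_E\int v+\int_Ev)$, which proves (i).

Let $a=\min(1,C_v)/(4\pi kN)$ and $f_j=a(1+\phi_j)\in\mathcal R$. Since $\phi_j$ vanishes on $E$,
$$Af_j=a\gamma(\mathbf 1_E+\delta)+R\xi_j.$$
So $\mu=\mathcal D(Af_1,\dots,Af_k)$ has a component of mass $\delta$ that is uniform on a cube of side $2R$.

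Suppose $\nu$ is supported on a set $Z$ of at most $s$ points, and let $\epsilon$ be smaller than the minimum in (4). Then
$$\mu(Z^\epsilon)+\epsilon\le1-\delta+\delta s(\epsilon/R)^k+\epsilon<1=\nu(Z).$$
Thus $d_{LP}(\mu,\nu)$ is at least that minimum. Projection onto the output coordinates does not increase $d_{LP}$, so (4) follows. Finally, $f_j\ge0$ implies $Af_j\ge0$, which proves the last claim. ∎

**Proof of Theorem 2(a,b).** Take $N=n$ and $\delta=\lceil n^{1-\theta}\rceil/n\in[n^{-\theta},2n^{-\theta}]$. Since $\theta/p=1-\theta$, we have $R\ge ck^{-2}n^{-\theta}$. For (a), use (i) and apply (4) with $k=1$ and $s=2$. For (b), take $k=\lceil\sqrt{\log n}\rceil$ and $s=n$, and note that $2^{-k}k^{-2}(2n)^{-1/k}=n^{-o(1)}$. ∎

**Proof of Theorem 2(c).** Let $\phi=\phi_1$ and $a$ be as above, with $k=1$ and $N=n$. Put $\delta=n^{-2/3}$ and $\beta=\min(C_A,1/(6\pi))$, and define
$$b(x)=\delta^{-1/2}\sin(2\pi x/\delta)\mathbf 1_{x\le\delta},\qquad Af=\beta\big(\langle\phi,f\rangle b+\langle b,f\rangle\phi\big).$$
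Then $A$ is self-adjoint and $\|A\|_{2\to2}\le\beta$.

For $f\in\mathcal R$, the identities $P_n\phi=0$ and $\int b=0$ give $|\langle\phi,f\rangle|\le C_v/n$ and $|\langle b,f\rangle|\le C_v\delta^{3/2}=C_v/n$. The Lipschitz constants of $b$ and $\phi$ are $2\pi n$ and $4\pi n$. Hence $Af$ is $C_v$-Lipschitz.

Since $P_n\phi=0$, we have $A_n=0$. But $A(a\phi)=\beta ab/4$ has absolute value at least $\beta a\delta^{-1/2}/8\ge cn^{-2/3}$ on a set of measure $2\delta/3$. Its law is therefore at distance at least $cn^{-2/3}$ from the point mass at $0$. The $k=1$ term of $d_M$ gives the claim. ∎

**Proof of Theorem 3(b).** Let $u=\sqrt{\theta\log n}$. Take $N=1$, $k=\lceil u\rceil$, $\delta=n^{-\theta/k}$ and $s=n$. Then $\delta^{-1/p}=n^{(1-\theta)/k}$, so $R(2n)^{-1/k}\ge ck^{-2}n^{-\theta/k}$. By (4),
$$d_M(A,B)\ge ck^{-2}2^{-k-u^2/k}\ge c\,4^{-u}/\log n.\qquad∎$$

## Appendix D. Proof of Theorem 3(a)

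### D.1 One sample for all profiles

Choose $x_1,\dots,x_s$ independently, with $x_i$ uniform in the $i$-th $s$-cell. For a Borel function $g$, write $Sg=(g(x_i))_{i\in[s]}\in\mathcal F_s$.

**Lemma 3.** *Let $s\ge2$. Let $\mathcal G$ be a finite nonempty family of pairs $(f,g)$, where $f\in\mathcal R$ and $g$ is Borel with $\|g\|_p\le M$. There are numbers $\epsilon_k$ with*
$$\sum_k2^{-k}\epsilon_k\le C\Big(r_s\log s+\sqrt{\log(2s|\mathcal G|)/s}\Big),$$
*where $C$ also depends on $M$, such that the following holds with probability at least $1-1/s$. For every $k$ and all $(f_1,g_1),\dots,(f_k,g_k)\in\mathcal G$,*
$$d_{LP}\big(\mathcal D(f_1,\dots,f_k,g_1,\dots,g_k),\ \mathcal D(Sf_1,\dots,Sf_k,Sg_1,\dots,Sg_k)\big)\le\epsilon_k.$$

*Proof.* Fix $k$ and a tuple, and put $\eta=s^{-\theta/(k+3)}$.

*A partition.* The *bad class* is the set where $\max_j|g_j|>M\eta^{-1/p}$. It has measure at most $k\eta$. Classify every other $x$ by:

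* which of $\lfloor1/\eta\rfloor$ equal subintervals of $[0,1]$ contains $x$;
* for each $j$, which of $\lfloor\eta^{-1/\theta}\rfloor$ equal subintervals of $[-M\eta^{-1/p},M\eta^{-1/p}]$ contains $g_j(x)$.

On each of these good classes, $f_j$ varies by at most $2C_v\eta$. Since $1/\theta=1+1/p$, each $g_j$ varies by at most $4M\eta$. The total number of classes is $Q\le1+\eta^{-1-k/\theta}\le2s\eta^2$.

*Concentration.* Let $\hat\lambda$ be the empirical measure of the $x_i$. Put $Z=\frac12\sum_F|\hat\lambda(F)-\lambda(F)|$, summed over the classes. Each $\hat\lambda(F)$ has mean $\lambda(F)$ and variance at most $\lambda(F)/s$. By Cauchy–Schwarz, $\mathbb EZ\le\frac12\sqrt{Q/s}\le\eta$.

Changing one $x_i$ changes $Z$ by at most $1/s$. Hence
$$Z\le\eta+\sqrt{k\log(2s|\mathcal G|)/s}$$
except with probability $(2s|\mathcal G|)^{-2k}$. Summed over all $|\mathcal G|^k$ tuples and all $k$, the failure probability is at most $1/s$.

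*Coupling.* Couple $\lambda$ and $\hat\lambda$ so that the two points lie in the same class with probability $1-Z$. They lie in the same good class with probability at least $1-Z-k\eta$. So the distance in the lemma is at most $k(2C_v+4M+1)\eta+Z$, and we may take
$$\epsilon_k=Ck\Big(s^{-\theta/(k+3)}+\sqrt{\log(2s|\mathcal G|)/s}\Big).$$

*Summation.* Put $u=\sqrt{\theta\log s}$. Since $k+3+u^2/(k+3)\ge2u$, we have $2^{-k}s^{-\theta/(k+3)}\le8\cdot4^{-u}$. Use this for $k\le2u$ and the bound $2^{-k}$ for $k>2u$. This gives
$$\sum_kk2^{-k}s^{-\theta/(k+3)}\le C(1+u^2)4^{-u}\le Cr_s\log s.\qquad∎$$

### D.2 Reduction to sampled outputs

Let $m=\lceil r_n^{-2}\rceil=n^{o(1)}$. Choose an $m^{-2}$-net $\mathcal N\subset\mathcal R$ with $\log|\mathcal N|\le Cm^2$. For $v\in\mathcal F_n$, fix a nearest element $f_v\in\mathcal N$ in the supremum norm. By Lemma 1, for large $n$,
$$\|v-f_v\|_\infty\le2m^{-2}\qquad(v\in\mathcal R_n). \tag{5}$$

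Split $[n]$ into nonempty consecutive blocks $V_1,\dots,V_m$ of size at most $2n/m$. Fix $o_b\in V_b$, and let $J_b$ be the union of the cells indexed by $V_b$. For $f\in\mathcal N$ put $\bar f=\sum_bf(o_b/n)\mathbf 1_{J_b}$, and let $g_f$ be a Borel representative of $A\bar f$. Then $\|g_f\|_p\le C_A$ and $\|g_f-Af\|_1\le C/m$.

Apply Lemma 3 with $s=n$ to the pairs $(f,g_f)$. On its event, it suffices to find $B$ with
$$\kappa(Bv-Sg_{f_v})\le Cr_n\qquad(v\in\mathcal R_n). \tag{6}$$
Indeed, for every matched pair $f,v$, equations (3), (5) and (6) bound each of
$$\kappa(f-f_v),\qquad\kappa(Af-g_{f_v}),\qquad\kappa(Sf_v-v),\qquad\kappa(Sg_{f_v}-Bv)$$
by $Cr_n$. Applying this to $k$ matched pairs gives $d_H(\mathcal S_k(A),\mathcal S_k(B))\le\epsilon_k+Ckr_n$. Since $\log|\mathcal N|=n^{o(1)}$, summation gives $d_M(A,B)\le Cr_n\log n$.

For nonlinear $A$, take $Bv=Sg_{f_v}$.

For linear $A$, fix Borel representatives $t_b$ of $A\mathbf 1_{J_b}$, use $g_f=\sum_bf(o_b/n)t_b$, and put $t=\sum_b|t_b|$. Each construction below succeeds with probability at least $3/4-o(1)$. For large $n$ it therefore succeeds together with Lemma 3.

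### D.3 Linear operators

Define
$$Bv(i)=\mathbf 1\{t(x_i)\le m^2C_A\}\sum_bt_b(x_i)v(o_b).$$
Since $\mathbb E\|St\|_1=\|t\|_1\le mC_A$, we have $\|St\|_1\le4mC_A$ with probability at least $3/4$. Then the indicator vanishes on at most a $4/m$ fraction of the rows. On the other rows, (5) gives $|Bv-Sg_{f_v}|\le2m^{-2}St$, and the right side has $L^1$ norm at most $8C_A/m$. This proves (6).

If $p=\infty$, then $t=\max_{\sigma\in\{\pm1\}^m}\sum_b\sigma_bt_b\le C_A$ almost everywhere. So $\|B\|_{\infty\to\infty}\le C_A$ almost surely.

If $p<\infty$, convexity gives
$$\|B\|_{\infty\to p}^p=\max_{\sigma\in\{\pm1\}^m}\frac1n\sum_i\mathbf 1\{t(x_i)\le m^2C_A\}\Big|\sum_b\sigma_bt_b(x_i)\Big|^p.$$
Each average has mean at most $C_A^p$ and independent terms in $[0,m^{2p}C_A^p]$. By Hoeffding's inequality, the maximum exceeds $2C_A^p$ with probability at most $2^m\exp(-2nm^{-4p})=o(1)$.

### D.4 Graphops

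Now we can take $t_b\ge0$, and $t$ represents $A1$. By Markov's inequality, $\|St\|_p\le4^{1/p}C_A$ with probability at least $3/4$ (almost surely if $p=\infty$). For a nonnegative matrix, $\|B\|_{\infty\to p}=\|B1\|_p$.

*Case $p=1$.* For $i\notin\{o_1,\dots,o_m\}$ set $B_{i,o_b}=B_{o_b,i}=t_b(x_i)$, and let all other entries be zero. Then $\|B1\|_1\le2\|St\|_1\le8C_A$. Outside the $m$ rows $o_b$, we have $|Bv-Sg_{f_v}|\le2m^{-2}St$. Since $m/n\le r_n$ for large $n$, (6) follows.

*Case $p>1$.* Put $e_{ab}=\sum_{i\in V_a}t_b(x_i)$. With the convention $0/0=0$, set
$$B_{ij}=\frac{t_b(x_i)\,t_a(x_j)}{\max(e_{ab},e_{ba})}\qquad(i\in V_a,\ j\in V_b).$$
This matrix is symmetric and nonnegative, and $\sum_{j\in V_b}B_{ij}\le t_b(x_i)$. Hence $\ell:=St-B1\ge0$, which gives the norm bound. The entries in $V_a\times V_b$ sum to $\min(e_{ab},e_{ba})$, so
$$\|\ell\|_1=\frac1n\sum_{a,b}(e_{ab}-e_{ba})_+.$$

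Self-adjointness gives $\mathbb Ee_{ab}=n\int_{J_a}t_b=\mathbb Ee_{ba}$. Let $q=\min(p,2)$, and split $t_b$ according to whether it exceeds $\tau=n^{1/4}$. Bound the fluctuation of the small part by its standard deviation, and that of the large part by twice its mean:
$$\mathbb E|e_{ab}-\mathbb Ee_{ab}|\le\tau\sqrt n+2nC_A^q\tau^{1-q}.$$
Therefore $\mathbb E\|\ell\|_1\le Cm^2n^{-(q-1)/4}=o(1/m)$, and $\|\ell\|_1\le1/m$ with probability $1-o(1)$.

For $v\in\mathcal R_n$ and $j\in V_b$, (5) gives $|v(j)-f_v(o_b/n)|\le C/m$. Since $|f_v|\le1$, it follows that
$$|Bv-Sg_{f_v}|\le(C/m)\,St+\ell.$$
The right side has $L^1$ norm at most $C/m$, which proves (6). ∎

## Appendix E. Proofs for Section 4.2

### E.1 Proof of Theorem 4

Let $f,v$ be matched. We measure the error of a layer by the largest $L^p$ error among its features. In this sense each layer (2) is $\Lambda$-Lipschitz.

In (a), all signals computed from $v$ stay in $\mathcal F_n$, so $\Phi(h,A_n,v)=\Phi(h,A,v)$. The output error is at most $\Lambda^LC_v/(2n)$. Now apply (3) and Lemma 1.

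For (b) and (c), let $\mathcal H$ be the set of all signals of $\Phi(h,A,f)$, over all $h$ and all $f\in\mathcal R$. Put $\omega_n=\sup_{g\in\mathcal H}\|g-P_ng\|_p$. If $Ag\in\mathcal H$ and $z\in\mathcal F_n$, then
$$\|Ag-A_nz\|_p\le\omega_n+C_A\|g-z\|_p.$$
After $j$ applications, an error $e$ becomes at most $C_A^je+\omega_n\sum_{i<j}C_A^i$. Hence the layer errors satisfy $e_l\le\Lambda(e_{l-1}+K\omega_n)$. Since $\Lambda\ge1$, Lemma 1 yields
$$d_\Phi(A,A_n)\le2\Big[\Lambda^L\Big(\frac{C_v}{2n}+KL\omega_n\Big)\Big]^\theta+\frac{C_v}n.$$

In (b), induction on (2) shows that $\mathcal H$ is Lipschitz-bounded, so $\omega_n=O(1/n)$. In (c), $\mathcal H$ is a finite union of continuous images of the compact set of pairs $(h,f)$. It is therefore compact in $L^p$, and $\omega_n\to0$.

For the ReLU activation, choose $h$ so that the first layer computes $\max(Af,0)$ and later layers pass it on unchanged. The last claim of Lemma 2, with the parameters used for Theorem 2(a), proves optimality. ∎

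### E.2 Proof of Theorem 5

Here $p=\infty$. The lower bound follows from the same choice of $h$ and Lemma 2, with the parameters used for Theorem 3(b). For the upper bound, put $\epsilon=r_n$ and $T=L(K-1)$.

**Finitely many signals.** Choose $\epsilon$-nets $\mathcal M$ of the weight cube and $\mathcal N$ of $\mathcal R$, with $\log(|\mathcal M||\mathcal N|)\le C/\epsilon$. For each $(h,f)\in\mathcal M\times\mathcal N$, choose Borel representatives of the signals layer by layer. We do this so that $X_0=f$, equation (2) holds at every point, and all signals are bounded everywhere by a constant $M\le C$.

Let $G(y)\in\mathbb R^N$ list the values $A^j[X_l]_b(y)$ with $j\le K-2$ and $l<L$, over all these pairs $(h,f)$. Let $G'(y)$ list the corresponding values $A^{j+1}[X_l]_b(y)$. Then $\log N\le C/\epsilon$.

**Sampling neighbors.** Let $\Sigma=\{0,1\}$ if $A$ preserves nonnegativity, and $\Sigma=\{-1,1\}$ otherwise. For each $z\in\mathbb Q^N$, linearity gives $z\cdot G'=A(z\cdot G)$ almost everywhere. Hence, for almost every $x$,
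$$z\cdot G'(x)\le C_A\operatorname*{ess\,sup}_y\max_{\sigma\in\Sigma}\sigma\,z\cdot G(y).$$
When $\Sigma=\{0,1\}$, this uses $Au\le A(u_+)\le C_A\|u_+\|_\infty$.

Let $\Omega$ be the set of full measure on which all these inequalities hold. The essential supremum is at most the supremum over $\Omega$, and the resulting inequality extends to all real $z$ by continuity. By separation, for each $x\in\Omega$,
$$G'(x)\in\overline{\operatorname{conv}}\{C_A\sigma G(y):\sigma\in\Sigma,\ y\in\Omega\}.$$

Take a finite convex combination within $\epsilon/2$ of $G'(x)$ in the maximum norm, and draw $D$ of its terms independently according to their weights. By Hoeffding's inequality, their average misses the combination by more than $\epsilon/2$ with probability at most $2N\exp(-D\epsilon^2/(8C_A^2M^2))$. This is less than $1$ for some integer $D$ with $2\le D\le C\epsilon^{-3}$. Thus every $x\in\Omega$ has *children* $y_1,\dots,y_D\in\Omega$ and coefficients $\sigma_1,\dots,\sigma_D\in\Sigma$ such that
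$$\Big\|G'(x)-\frac{C_A}D\sum_{d=1}^D\sigma_dG(y_d)\Big\|_\infty\le\epsilon. \tag{7}$$

**Sampling roots.** Let $s=\lfloor\epsilon n/(4D^T)\rfloor$. Then $\log s\ge\log n-C\sqrt{\log n}$. Consequently $\sqrt{\log s}\ge\sqrt{\log n}-C$, and so $r_s\le C\epsilon$.

Apply Lemma 3 to the pairs $(f,\Phi(h,A,f))$ with $(h,f)\in\mathcal M\times\mathcal N$. Fix a successful sample $x_1,\dots,x_s\in\Omega$, with sampling map $S$. Since $s=n^{1-o(1)}$, its errors satisfy
$$\sum_k2^{-k}\epsilon_k\le C\epsilon\log n. \tag{8}$$

**Building the graph.** From each root $x_i$, grow a $D$-ary tree of depth $T$ using (7). Each node is labeled by a point of $\Omega$. There are at most $2sD^T\le\epsilon n/2$ nonroot nodes.

Every $y\in[0,1]$ has at least $\lfloor\epsilon n\rfloor$ indices $i\in[n]$ with $|i/n-y|\le\epsilon$. We can therefore assign the nonroot nodes greedily to distinct vertices $i$, with $i/n$ within $\epsilon$ of the node's label.

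Make each remaining vertex $i$ a copy of root number $\lceil is/n\rceil$, with that root's label and children, and with depth $0$. Since $1/s\le\epsilon$, every vertex $i$ now has a label $y(i)$ with $|y(i)-i/n|\le\epsilon$.

In row $i$ of $B$, put the entries $C_A\sigma_d/D$ at the children of $i$, and zero elsewhere. Vertices of depth $T$ get zero rows. The norm, sign and sparsity claims hold by construction.

**Propagating errors.** Let $(h,f)\in\mathcal M\times\mathcal N$, and let $v\in\mathcal R_n$ satisfy $\|v-f\|_\infty\le2\epsilon$. Give the signal $A^j[X_l]_b$ the *order* $l(K-1)+j$, so that the output has order $T$.

We claim the following for each signal of order $t$ and each vertex $i$ of depth at most $T-t$. The value computed from $(B,v)$ at $i$ is within $C\epsilon$ of the value computed from $(A,f)$ at $y(i)$. This follows by induction along the computation:

* For the input, $|v(i)-f(y(i))|\le(2+C_v)\epsilon$.
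* An application of $B$ uses a signal of order $t-1$ at the children of $i$, which have depth at most $T-(t-1)$. By (7), it turns an error $e$ into at most $C_Ae+\epsilon$.
* The sum and activation in (2) use signals of order at most $t$ at the same vertex. They multiply the largest error by at most $wK$.

The number of steps is bounded in terms of $K$ and $L$, so the claim holds.

In particular, the output is accurate at every root copy. Thus $|\Phi(h,B,v)-S\Phi(h,A,f)|\le C\epsilon$ except on the cells of nonroot vertices and on the $n$-cells that straddle two $s$-cells. These exceptions have total measure at most $\epsilon/2+s/n\le\epsilon$. Therefore
$$\kappa\big(\Phi(h,B,v)-S\Phi(h,A,f)\big)\le C\epsilon,\qquad\|v-Sf\|_\infty\le C\epsilon. \tag{9}$$

**Putting the bounds together.** Both $A$ and $B$ have $\infty\to\infty$ norm at most $C_A$. So both networks are $C$-Lipschitz in the supremum norm, jointly in the weights and in inputs bounded by $1$.

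Given any $h$ and $k$ matched pairs $(f_j,v_j)$, replace $h$ and the $f_j$ by nearest net points. This moves each of the two profile laws by at most $Ck\epsilon$. For large $n$, each new $f_j$ is within $2\epsilon$ of $v_j$. By (9) and Lemma 3, the original laws are within $\epsilon_k+Ck\epsilon$ of each other.

Every test signal on either side belongs to a matched pair, so this bounds the $k$-th Hausdorff distance, uniformly in $h$. Summing with (8) gives $d_\Phi(A,B)\le C\epsilon\log n$. ∎
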